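# CONVEX DICTIONARY BASED OUTLIER PURSUIT WHITENS A GAUSSIAN BACKGROUND ONLY HALFWAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how weak an outlier from a known dictionary can be and still be located by convex demixing in a Gaussian background of unknown covariance $\Sigma$. We consider every program that combines a convex, orthogonally invariant background penalty with a norm on the dictionary coefficients of each column. Suppose the dictionary span has fixed dimension and orthonormal basis $D$, the outlier fraction is polynomially small, and the ambient dimension and a conditioning parameter are subpolynomial. Then the worst-case identification threshold of the whole class is set by $\lambda_{\min}(D^\top\Sigma^{-1/2}D)$, even if the penalties are chosen after seeing the data. The nuclear norm program of Li, Ren, Rambhatla, Xu and Haupt attains this threshold, including its constant. For unrestricted procedures the threshold is set by $\lambda_{\min}(D^\top\Sigma^{-1}D)^{1/2}$, which can be larger by any factor. Rescaling the data along the dictionary closes the gap.

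***Index Terms***— robust PCA, outlier identification, lower bounds, matched filter

## 1. INTRODUCTION

Consider a data matrix $M\in\mathbb R^{p\times n}$ of the form

$$M=L+DC+N, \tag{1}$$

where $L$ is a background, $N$ is noise, $D\in\mathbb R^{p\times d}$ is a known dictionary, and $C$ has $k$ non-zero columns, indexed by $\mathcal I$. These columns are the *outliers* and the others are *inliers*. Motivated by target detection in hyper-spectral images, Li et al. [1] estimate $\mathcal I$ by *Dictionary based Outlier Pursuit* (DOP),

$$\min_{L,C}\ \|L\|_*+\lambda\sum_j\|C_j\|\quad\text{s.t.}\quad\|M-L-DC\|_F\le\varepsilon_N. \tag{2}$$

They report that DOP works at high rank and consistently beats the matched filter. We ask how much better it could do with other tuning, another convex surrogate for rank, or another norm on the coefficients.

**Our Approach:** We take the columns of $L+N$ to be independent $\mathcal N(0,\Sigma)$ vectors. This covers a Gaussian background of any rank with Gaussian noise. For a single unit-norm atom $D$, the matched filter is $D$ and the optimal linear filter is $\Sigma^{-1}D$. When outliers and false alarms are rare, DOP turns out to use the intermediate filter $\Sigma^{-1/2}D$.

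Our main result is that, in the regime of Section 2, no convex orthogonally invariant penalty improves on this filter. A subgradient of such a penalty weights strong singular directions at least as heavily as weak ones, while full whitening needs the reverse. For a strong low rank background at angle $\theta$ to the dictionary, the required outlier amplitude therefore scales as $1/\sin^2\theta$, although $1/\sin\theta$ is achievable.

**Background:** DOP extends Outlier Pursuit (OP) [2], which is the case $D=I$. The guarantee in [1] bounds the Frobenius error by a multiple of $\varepsilon_N$, and its journal version [3] gives conditions for noiseless recovery. Related programs appear in [4, 5]. The guarantees in these works are sufficient conditions for the nuclear norm. We know of no earlier sharp threshold for DOP under a general background covariance, and no lower bound for the class studied here.

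Whitening is classical in detection [6]. Hall and Jin [7] and Fan, Jin and Yao [8] study thresholding of a sparse vector after multiplication by powers of $\Sigma^{-1}$. The one-dimensional case of the comparison (4) below appears in [8]. The factor $1+\sqrt b$ in our thresholds is the usual one for support recovery [9]. Limits of convex penalties have been studied in regression [10] and in noiseless inverse problems [11]. In [12], as here, convexity acts as a monotonicity constraint on a score. Our contribution is to show that convex spectral demixing is confined to the half-whitened gain and that DOP attains it.

**Notation.** $X_j$ is the $j$-th column of $X$, and $\|\cdot\|$ is the Euclidean or spectral norm. The dual of a norm $g$ is $g^\circ$. We write $\ell=\sqrt{2\log n}$ and $x_+=\max(x,0)$, and "w.h.p." means with probability tending to one as $n\to\infty$.

## 2. PRELIMINARIES

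Throughout, $D^\top D=I_d$, $\Sigma\succ0$, and

$$M_j=\Sigma^{1/2}\xi_j+DC_j,\qquad \xi_j\ \text{i.i.d.}\ \mathcal N(0,I_p).$$

Thus the background is also present in the outlier columns.

**Definition 2.1** (Spectral Program). *A **spectral program** is a problem*

$$\min_{C\in\mathbb R^{d\times n}}\ f(M-DC)+\sum_j g(C_j), \tag{3}$$

*where $g$ is a norm on $\mathbb R^d$, and $f:\mathbb R^{p\times n}\to\mathbb R$ is convex with $f(O_1XO_2)=f(X)$ for all orthogonal $O_1,O_2$. A minimizer $\widehat C$ **flags** column $j$ if $\widehat C_j\ne0$. A flagged inlier is a **false alarm**, and an unflagged outlier is a **miss**.*

Program (2) is spectral for all $\lambda>0$ and $\varepsilon_N\ge0$, with $f(X)=\min_{\|N\|_F\le\varepsilon_N}\|X-N\|_*$. So is its penalized form [5], and so are its variants with Schatten or Ky Fan norms.

The orthonormality of $D$ does not restrict the class. A correlated or redundant dictionary $D'$ with the same span, penalized by a norm $g'$, corresponds to $g(c)=\min\{g'(c'):D'c'=Dc\}$. This includes the entry-wise penalty of [3, 4].

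From now on, DOP means (2) with the orthonormal $D$ and $\varepsilon_N=0$.

**Definition 2.2** (Gains). *The **matched**, **half-whitened** and **whitened gains** are*

$$\gamma_0=\|D^\top\Sigma D\|^{-1/2},\qquad \gamma_{1/2}=\lambda_{\min}(D^\top\Sigma^{-1/2}D),\qquad \gamma_1=\lambda_{\min}(D^\top\Sigma^{-1}D)^{1/2}.$$

For $d=1$, these are the values of $w^\top D/(w^\top\Sigma w)^{1/2}$ at $w=D$, $\Sigma^{-1/2}D$ and $\Sigma^{-1}D$. Jensen's inequality in an eigenbasis of $\Sigma$ gives

$$\gamma_0\le\gamma_{1/2}\le\gamma_1. \tag{4}$$

All three coincide when $D=I$, so the gap studied here arises only with a dictionary.

We let $\Sigma$, $D$, $p$ and $k$ depend on $n$, subject to the following conditions.

- **(a1)** $d$ is fixed, and $k=n^{b+o(1)}$ for a fixed $b\in(0,1)$.
- **(a2)** $p\le n^{\omega+o(1)}$ for a fixed $\omega\in[0,1)$.
- **(a3)** $\Gamma:=\|\Sigma^{-1/2}D\|/\gamma_{1/2}=n^{o(1)}$.

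Since $1\le\Gamma\le\operatorname{cond}(\Sigma)^{1/2}$, condition (a3) holds for every fixed $\Sigma$. It also allows arbitrarily strong low rank backgrounds (Section 4.1).

## 3. THEORETICAL GUARANTEES

We state the lower bound and the results that match it, and then give the proofs.

### 3.1. Limits of Spectral Programs

**Theorem 3.1.** *Assume (a1)–(a3). Fix $\rho,\tau,\delta>0$ with $1-\tau^2\ge\omega$ and $b-(\rho-\tau)_+^2>\omega$. For $j\in\mathcal I$ let $C_j=au_j$, where $a=\rho\ell/\gamma_{1/2}$ and the $u_j$ are uniform unit vectors, independent of each other and of the background. Then w.h.p. the following holds simultaneously for every minimizer of every spectral program: if it has at most $n^{1-\tau^2}$ false alarms, then it has at least*

$$n^{\,b-(\rho-\tau)_+^2-\delta}$$

*misses.*

Because the bound is simultaneous, $f$ and $g$ may be chosen with knowledge of $\Sigma$, $M$ and $\mathcal I$. DOP attains the same trade-off without that knowledge.

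**Theorem 3.2.** *Assume (a1)–(a3) and fix $\rho,\tau,\delta>0$. Run DOP with $\lambda=t/\sqrt n$, where $t=(\tau+o(1))\ell$. Then w.h.p. the following hold for every $C$ with column support $\mathcal I$ and every minimizer.*

*(a) There are at most $n^{\max\{1-\tau^2,\,\omega\}+\delta}$ false alarms. If $\|C_j\|\ge\rho\ell/\gamma_{1/2}$ on $\mathcal I$, there are at most $n^{\max\{b-(\rho-\tau)_+^2,\,\omega\}+\delta}$ misses.*

*(b) Suppose $\omega=0$, and let $s_j=\|D^\top\Sigma^{-1/2}M_j\|$. Uniformly in $j$, flagged columns have $s_j\ge t-o(1)$ and unflagged columns have $s_j\le t+o(1)$.*

The two theorems give the optimal error exponents of the class wherever both exponents exceed $\omega$. For $\omega=0$ they also settle *exact identification*, meaning that the flagged set is $\mathcal I$.

**Corollary 3.1.** *Assume (a1)–(a3) with $\omega=0$. Let $a_*=(1+\sqrt b)\ell$ and $\lambda=(\ell+\sqrt\ell)/\sqrt n$, and fix $\delta\in(0,1)$. Each of the following holds w.h.p.*

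*(i) For outliers of norm $(1-\delta)a_*/\gamma_{1/2}$ with directions drawn as in Theorem 3.1, no minimizer of any spectral program identifies $\mathcal I$.*

*(ii) For any outliers of norm at least $(1+\delta)a_*/\gamma_{1/2}$, DOP identifies $\mathcal I$.*

*(iii) For any outliers of norm at least $(1+\delta)a_*/\gamma_1$, DOP applied to $(I-(1-\eta)DD^\top)M$ identifies $\mathcal I$, provided $\eta>0$ and $\eta^2\operatorname{cond}(\Sigma)\to0$. If $p$ and $\Sigma$ are fixed, OP applied to $M$ also identifies $\mathcal I$.*

*(iv) If $\mathcal I$ is a uniformly random $k$-set and all outlier coefficients equal a suitable vector of norm $(1-\delta)a_*/\gamma_1$, any given procedure fails to identify $\mathcal I$, even if it knows $\Sigma$.*

The worst-case threshold is therefore $a_*/\gamma_{1/2}$ for spectral programs and $a_*/\gamma_1$ for unrestricted procedures. Between these amplitudes, for fixed $\Sigma$, ignoring the dictionary succeeds while every spectral program that uses it fails.

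For one atom, we can also locate DOP when outliers are a constant proportion of the data.

**Theorem 3.3.** *Let $d=1$, and fix $p\ge2$, $\Sigma$, $D$ and $t>0$. Let the $C_j$ be i.i.d., square integrable and independent of the background. Run DOP with $\lambda=t/\sqrt n$. Almost surely, for all large $n$, any minimizer flags exactly the columns on which $|w_n^\top M_j|$ exceeds a common threshold, for some $w_n$ with $w_n^\top D=1$. Moreover, $w_n$ converges to a deterministic $w_\infty$ with*

$$\gamma_0\le(w_\infty^\top\Sigma w_\infty)^{-1/2}\le\gamma_{1/2}.$$

At a given false positive rate, the power of such a threshold test increases with its gain. So for every $t$ and every outlier proportion, the ROC curve of the limiting filter lies between those of the matched and half-whitened filters. In this model, that explains the advantage over the matched filter reported in [1].

### 3.2. Proofs

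For a minimizer $\widehat C$, put $\widehat L=M-D\widehat C$ and $S=\widehat L\widehat L^\top/n$. Write $\gamma=\gamma_{1/2}$. We use the Löwner–Heinz inequality in the form $0\prec A\preceq B\Rightarrow B^{-1/2}\preceq A^{-1/2}$.

The first lemma is deterministic. It shows that every spectral program acts through a linear filter, and that the filter is weak in some dictionary direction.

**Lemma 3.1.** *If $S\succ0$, there is $W\in\mathbb R^{p\times d}$ such that*

- ***(w1)*** *$g^\circ(W^\top\widehat L_j)\le1$ for all $j$;*
- ***(w2)*** *$g^\circ(W^\top M_j)\ge1$ for all flagged $j$;*
- ***(w3)*** *$W^\top Dy=W^\top\widehat Lx/\sqrt n$ for some unit $y\in\mathbb R^d$ and some $x\in\mathbb R^n$ with $\|x\|\le\widehat\gamma:=\lambda_{\min}(D^\top S^{-1/2}D)$.*

*For DOP, scaled so that $f=\sqrt n\|\cdot\|_*$ and $g=t\|\cdot\|$, one may take $W=S^{-1/2}D$.*

*Proof.* Optimality gives $Q\in\partial f(\widehat L)$ with $D^\top Q_j\in\partial g(\widehat C_j)$ for all $j$. That is,

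$$g^\circ(D^\top Q_j)\le1,\qquad\langle D^\top Q_j,\widehat C_j\rangle=g(\widehat C_j).$$

Invariance and the subgradient inequality give $\langle Q,O_1\widehat LO_2\rangle\le\langle Q,\widehat L\rangle$ for all orthogonal $O_1,O_2$. Hence $Q$ and $\widehat L$ attain equality in von Neumann's trace inequality. They therefore have a common SVD with both sequences of singular values non-increasing [13]. We can thus write

$$Q=\Phi S^{-1/2}\widehat L,\qquad S^{1/2}=U\operatorname{diag}(\sigma_i)U^\top,\qquad\Phi=U\operatorname{diag}(\phi_i)U^\top,$$

with $U$ orthogonal, $\sigma_1\ge\dots\ge\sigma_p>0$ and $\phi_1\ge\dots\ge\phi_p\ge0$. For DOP, $\Phi=I$.

Set $W=S^{-1/2}\Phi D$. Then $D^\top Q=W^\top\widehat L$, which gives (w1). The matrix $A=W^\top D$ is positive semidefinite, because $\Phi$ and $S$ commute. Hence

$$\langle W^\top M_j,\widehat C_j\rangle=g(\widehat C_j)+\widehat C_j^\top A\widehat C_j\ge g(\widehat C_j),$$

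which gives (w2).

For (w3), let $H=D^\top\Phi D$. If $H$ has a unit null vector $y$, then $\Phi Dy=0$, so $Ay=0$ and $x=0$ works.

Otherwise, let $c$ be a unit eigenvector of $D^\top S^{-1/2}D$ for $\widehat\gamma$. The weights $\pi_i=\langle U_i,Dc\rangle^2$ sum to one. The sequences $\phi_i$ and $1/\sigma_i$ are oppositely ordered, so Chebyshev's sum inequality gives

$$c^\top Ac=\sum_i\frac{\pi_i\phi_i}{\sigma_i}\le\Big(\sum_i\frac{\pi_i}{\sigma_i}\Big)\Big(\sum_i\pi_i\phi_i\Big)=\widehat\gamma\,c^\top Hc. \tag{5}$$

A unit minimizer $y$ of $y^\top Ay/y^\top Hy$ therefore satisfies $Ay=\nu Hy$ with $0\le\nu\le\widehat\gamma$. Take $x=\nu\widehat L^\top S^{-1/2}Dy/\sqrt n$. Then $\|x\|=\nu$, and

$$W^\top\widehat Lx/\sqrt n=\nu W^\top S^{1/2}Dy=\nu Hy=W^\top Dy.\qquad\square$$

Since $W$ depends on the data, we need estimates that hold for all filters. Let $\Xi=[\xi_1,\dots,\xi_n]$.

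**Lemma 3.2.** *Under (a1) and (a2), the following hold w.h.p.*

- ***(g1)*** *$\|\Xi\Xi^\top/n-I\|\le n^{-\Omega(1)}$, and every submatrix of $m\ge1$ columns of $\Xi$ has squared norm $O(p+m\log(en/m))$.*
- ***(g2)*** *For every halfspace, the number of inliers with $\xi_j$ in it lies between $\mu/2-n^{\omega+o(1)}$ and $2\mu+n^{\omega+o(1)}$, where $\mu$ is its expectation. The same holds for the outliers. In the setting of Theorem 3.1, it also holds for the pairs $(\xi_j,u_j)$, $j\in\mathcal I$, and all intersections of $2d+1$ halfspaces of $\mathbb R^{p+d}$.*

*Proof.* For $m_1\le m_2$, the singular values of an $m_1\times m_2$ standard Gaussian matrix lie within $\sqrt{m_1}+z$ of $\sqrt{m_2}$ with probability at least $1-2e^{-z^2/2}$ [14]. Apply this to $\Xi$ with $z=\ell$, and to each of the at most $(en/m)^m$ submatrices with $z^2=6m\log(en/m)$. A union bound gives (g1).

For $m$ i.i.d. points and a class of sets of VC dimension $v$, the relative Vapnik–Chervonenkis inequalities [15] imply that, with probability $1-O(1/m)$, all counts lie between $\mu/2-O(v\log m)$ and $2\mu+O(v\log m)$. Our classes have $v=O(p)$, since $d$ is fixed. This gives (g2). $\square$

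In the next two proofs we work on this event, and all $o(1)$ terms are uniform over programs and minimizers. Let $\mathcal J$ be the set of columns that are outliers or flagged. Outside $\mathcal J$ we have $\widehat L_j=\Sigma^{1/2}\xi_j$, so (g1) yields

$$S\succeq(1-\epsilon)\Sigma, \tag{6}$$

where $\epsilon=o(1)$ if $|\mathcal J|=o(n)$, and $\epsilon=n^{-\Omega(1)}$ if $|\mathcal J|\le n^{1-\Omega(1)}$.

**Proof of Theorem 3.1.** Consider a minimizer with at most $n^{1-\tau^2}$ false alarms. Then $|\mathcal J|\le n^{1-\Omega(1)}$. By (6), Lemma 3.1 applies, with $\|x\|\le(1+o(1))\gamma$. Put $F=\Sigma^{1/2}W$, and let $O\in\mathbb R^{p\times d}$ have orthonormal columns whose span contains the range of $F$. Fix a small $\zeta\in(0,\tau/2)$.

*Step 1: few false alarms force a high threshold.* Let $R=(\tau-\zeta)\ell$. For a unit vector $q$, the halfspace $\{\langle q,\xi\rangle\ge R\}$ has Gaussian measure $n^{-(\tau-\zeta)^2+o(1)}$. By (g2) and $1-\tau^2\ge\omega$, it contains more than $n^{1-\tau^2}$ inliers, hence an unflagged inlier $j$.

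Take $q=Fc/\|Fc\|$, where $g(c)\le1$ and $Fc\ne0$. Then (w1) gives $R\|Fc\|\le\langle c,W^\top\widehat L_j\rangle\le1$. Consequently

$$g^\circ(F^\top v)=\max_{g(c)\le1}\langle Fc,v\rangle\le\|O^\top v\|/R\qquad\text{for all }v\in\mathbb R^p. \tag{7}$$

*Step 2: outliers in direction $y$ have a small response.* Splitting (w3) according to $\mathcal J$ gives $aW^\top Dy=F^\top h+e$, where

$$h=\frac a{\sqrt n}\sum_{j\notin\mathcal J}x_j\xi_j,\qquad e=\frac a{\sqrt n}\sum_{j\in\mathcal J}x_jW^\top\widehat L_j.$$

By (g1), $\|h\|\le(\rho+o(1))\ell$. By (w1), $g^\circ(e)\le a\|x\|\sqrt{|\mathcal J|/n}=o(1)$. For each outlier $j$,

$$W^\top M_j=F^\top\big(\xi_j+h+a\Sigma^{-1/2}D(u_j-y)\big)+e. \tag{8}$$

*Step 3: many outliers fall below the threshold.* Choose a non-positive multiple $v_0$ of $O^\top h$ such that

$$\|v_0+O^\top h\|\le(\tau-2\zeta)\ell,\qquad\|v_0\|\le(\rho-\tau+3\zeta)_+\ell.$$

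Let $E$ be the set of pairs $(\xi,u)$ with $\|O^\top\xi-v_0\|_\infty\le1$ and $\|u-y\|\le1/(\Gamma\ell)$. If $(\xi_j,u_j)\in E$, then $\|a\Sigma^{-1/2}D(u_j-y)\|\le\rho$. So (7) and (8) give, for large $n$,

$$g^\circ(W^\top M_j)\le\frac{(\tau-2\zeta)\ell+\sqrt d+\rho}{(\tau-\zeta)\ell}+o(1)<1.$$

By (w2), outlier $j$ is missed.

For unit $u$, the set $E$ is cut out by $2d+1$ halfspaces. Its probability is at least a constant, depending only on $d$, times

$$e^{-(\|v_0\|+\sqrt d)^2/2}\,(\Gamma\ell)^{-(d-1)}\ge n^{-(\rho-\tau+3\zeta)_+^2-o(1)}.$$

By (g2), there are at least $n^{b-(\rho-\tau+3\zeta)_+^2-o(1)}-n^{\omega+o(1)}$ misses. Taking $\zeta$ small enough proves the theorem. $\square$

**Proof of Theorem 3.2.** *Step 1: false alarms.* Use the scaling of Lemma 3.1. The optimal subgradient has $\|Q\|\le\sqrt n$, so $\|D^\top Q\|_F^2\le nd$. Flagged columns have $\|D^\top Q_j\|=t$. Hence $|\mathcal J|\le k+nd/t^2=o(n)$.

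By (6), Lemma 3.1 applies with $W=S^{-1/2}D$. Since $W^\top SW=I$, the matrix $F=\Sigma^{1/2}W$ has $\|F\|\le1+o(1)$. By (w1) and (w2),

$$j\text{ flagged}\Rightarrow\|W^\top M_j\|\ge t,\qquad j\text{ unflagged}\Rightarrow\|W^\top M_j\|\le t. \tag{9}$$

Fix $z>0$ and a $\zeta$-net of the unit sphere of $\mathbb R^d$. If $\|F^\top\xi\|\ge(z-o(1))\ell$, then $\langle Fc,\xi\rangle\ge(1-\zeta)(z-o(1))\ell$ for some net point $c$. These $O(1)$ halfspaces each have measure at most $n^{-(1-\zeta)^2z^2+o(1)}$. Taking $z=\tau$ and $\zeta$ small, (9) and (g2) give the false alarm bound. In particular, $|\mathcal J|\le n^{1-\Omega(1)}$.

*Step 2: the outliers barely change $S$.* Write $\widehat L_j=\Sigma^{1/2}\xi_j+Dr_j$, where $r_j=C_j-\widehat C_j$ vanishes outside $\mathcal J$. Let $A=D^\top S^{-1/2}D$, whose least eigenvalue is $\widehat\gamma>0$. Since $Ar_j=W^\top\widehat L_j-F^\top\xi_j$, (w1) and (g1) give

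$$\widehat\gamma^{\,2}\sum_j\|r_j\|^2\le2|\mathcal J|t^2+2d\|F\|^2\|\Xi_{\mathcal J}\|^2\le n^{1-\Omega(1)}.$$

Apply $(v+v')(v+v')^\top\preceq2vv^\top+2v'v'^\top$ to the columns in $\mathcal J$. With (a3), this gives

$$\|\Sigma^{-1/2}S\Sigma^{-1/2}\|\le\frac{\|\Xi\|^2+\|\Xi_{\mathcal J}\|^2+2\Gamma^2\gamma^2\sum_j\|r_j\|^2}{n}\le1+\epsilon+\epsilon\frac{\gamma^2}{\widehat\gamma^{\,2}}$$

for some $\epsilon=n^{-\Omega(1)}$, which we take large enough for (6) as well. Löwner–Heinz now gives $\widehat\gamma^{\,2}(1+\epsilon+\epsilon\gamma^2/\widehat\gamma^{\,2})\ge\gamma^2$. Therefore, for large $n$,

$$\widehat\gamma^{\,2}\ge\frac{1-\epsilon}{1+\epsilon}\gamma^2,\qquad(1-\epsilon)\Sigma\preceq S\preceq(1+3\epsilon)\Sigma. \tag{10}$$

*Step 3: misses.* The bound is trivial if $\rho\le\tau$. Otherwise, (9) and (10) show that a missed outlier has

$$\|F^\top\xi_j\|\ge\widehat\gamma\|C_j\|-t\ge(\rho-\tau-o(1))\ell.$$

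The counting argument of Step 1, applied to the outliers with $z=\rho-\tau$, completes (a).

*Step 4: the filter.* We use a Sylvester equation, as in perturbation bounds for polar factors [16]. Put

$$X=I-S^{-1/2}\Sigma^{1/2},\qquad Y=S^{-1/2}(S-\Sigma)\Sigma^{-1/2}.$$

Then $S^{1/2}X+X\Sigma^{1/2}=Y\Sigma^{1/2}$. Use an eigenbasis of $S$ on the left and one of $\Sigma$ on the right. Each entry of $X$ is then the corresponding entry of $Y$ times a number in $(0,1)$. By (10), $\|X\|\le\|Y\|_F=O(\epsilon\sqrt p)$.

If $\omega=0$, this is $n^{-\Omega(1)}$, and (g1) gives $\max_j\|\xi_j\|\le n^{o(1)}$. Also $\gamma\|C_j\|\le s_j+\|\xi_j\|$, so

$$\|\Sigma^{-1/2}M_j\|\le\|\xi_j\|+\Gamma(s_j+\|\xi_j\|).$$

Since $W^\top M_j=D^\top(I-X)\Sigma^{-1/2}M_j$, we obtain

$$\big|\|W^\top M_j\|-s_j\big|\le n^{-\Omega(1)}(1+s_j).$$

Together with (9), this proves (b). $\square$

**Proof of Corollary 3.1.** Part (i) is Theorem 3.1 with $\tau=1$ and $\rho=(1-\delta)(1+\sqrt b)$.

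For (ii), Gaussian tail bounds show that w.h.p. all inliers have $s_j\le\ell+\sqrt\ell/2$. Likewise, all outliers have $s_j\ge(1+\delta)a_*-(\sqrt b+o(1))\ell\ge(1+\delta)\ell$. Theorem 3.2(b) applies.

For (iii), let $\Pi=I-DD^\top$. The rescaled data have coefficients $\eta C$ and covariance $\Sigma_\eta=(\Pi+\eta DD^\top)\Sigma(\Pi+\eta DD^\top)$. The matrix $K=\eta\Sigma_\eta^{-1/2}$ satisfies

$$D^\top K^2D=D^\top\Sigma^{-1}D,\qquad\|K\Pi\|^2\le\eta^2\|\Sigma^{-1}\|\le\eta^2\operatorname{cond}(\Sigma)\gamma_1^2.$$

Hence

$$(D^\top KD)^2=D^\top K^2D-D^\top K\Pi KD\succeq(1-o(1))\gamma_1^2I.$$

The rescaled half-whitened gain is thus at least $(1-o(1))\gamma_1/\eta$. Since $\|KD\|=\|\Sigma^{-1/2}D\|$, the new value of $\Gamma$ is at most $(1+o(1))\Gamma$. So (ii) applies, with $\delta/2$ in place of $\delta$.

For OP, apply Theorem 3.2(b) with the dictionary $I_p$. Its statistic is $\|\Sigma^{-1/2}M_j\|$, which equals $\|\xi_j\|$ on inliers and is at least $\gamma_1\|C_j\|-\|\xi_j\|$ on outliers. The argument for (ii) then applies.

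For (iv), take the outliers along a unit bottom eigenvector $y$ of $D^\top\Sigma^{-1}D$. The Bayes rule selects the $k$ largest values of $y^\top D^\top\Sigma^{-1}M_j/\gamma_1$. These are independent unit-variance Gaussians, with mean $0$ on inliers and $(1-\delta)a_*$ on outliers. W.h.p. the largest inlier value, $(1+o(1))\ell$, exceeds the smallest outlier value, $(1-\delta)a_*-(\sqrt b+o(1))\ell$. So even the Bayes rule fails. $\square$

**Proof of Theorem 3.3.** All vectors $w$ below satisfy $w^\top D=1$.

*Step 1: an exact reformulation.* If $(I-DD^\top)X$ has rank $p-1$, then

$$\|X\|_*=\min_w\ \big\{\|(I-Dw^\top)X\|_*+\|X^\top w\|\big\}. \tag{11}$$

The triangle inequality gives "$\le$". If $X$ has rank $p-1$, a left null vector, suitably scaled, gives equality. Otherwise let $T=(XX^\top)^{1/2}$, $m=D^\top T^{-1}D$ and $w=T^{-1}D/m$. By Cauchy–Schwarz, $T-DD^\top/m\succeq0$. The two terms then equal $\operatorname{tr}T-1/m$ and $1/m$, which proves (11).

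For a square integrable random variable $Z$, define

$$\mathcal H(Z)=\inf_{Z'\in L^2}\big\{\|Z-Z'\|_{L^2}+t\|Z'\|_{L^1}\big\}.$$

This functional is convex and 1-Lipschitz in $L^2$. It depends only on the law of $Z$, since $Z'$ may be replaced by $\mathbb E[Z'\mid Z]$.

Apply (11) to $X=M-DC$ and use $(I-Dw^\top)D=0$. After division by $\sqrt n$, DOP becomes the minimization of

$$\Psi_n(w)=\|(I-Dw^\top)M\|_*/\sqrt n+\mathcal H(w^\top M_J),$$

where $J$ is uniform on $\{1,\dots,n\}$ and $M$ is held fixed. More precisely, each $\widehat C$ minimizes $\|w_n^\top M-C\|+\lambda\|C\|_1$ for some minimizer $w_n$ of $\Psi_n$. The optimality conditions of this problem show that $\widehat C$ is the soft thresholding of $w_n^\top M$ at level $\lambda\|w_n^\top M-\widehat C\|$. This gives the form of the flagged set.

*Step 2: the limit.* Sample covariances converge almost surely, and so do empirical laws in the 2-Wasserstein distance. The convex functions $\Psi_n$ therefore converge almost surely, locally uniformly, to $\Psi=P+\psi\circ s$, where

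$$P(w)=\|(I-Dw^\top)\Sigma^{1/2}\|_*,\qquad s(w)=\|\Sigma^{1/2}w\|,\qquad\psi(s)=\mathcal H(C_1+sG).$$

Here $G$ is an independent standard Gaussian. The function $\psi$ is even, convex and 1-Lipschitz, hence non-decreasing on $[0,\infty)$.

Let $D_\perp$ be an orthonormal basis of $D^\perp$ and put $\beta=-D_\perp^\top w$. Then

$$P(w)=\|(D_\perp+D\beta^\top)(D_\perp^\top\Sigma D_\perp)^{1/2}\|_*.$$

These matrices have full column rank, and different $\beta$ give different column spaces. The nuclear norm can be affine on a segment between two such matrices only if they share a polar factor. So $P$ is strictly convex. It is also coercive and even in $\beta$, so its unique minimizer is $w=D$. It follows that $\Psi$ has a unique minimizer $w_\infty$, and that $w_n\to w_\infty$.

*Step 3: comparison.* If $w_\infty\ne D$, then $P(w_\infty)>P(D)$, which forces $\psi(s(w_\infty))<\psi(s(D))$. In all cases, $s(w_\infty)\le s(D)=1/\gamma_0$.

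By the proof of (11) with $X=\Sigma^{1/2}$, the vector $\bar w=\Sigma^{-1/2}D/\gamma$ minimizes $P+s$. It is the unique minimizer, and $s(\bar w)=1/\gamma$. If $s(w_\infty)<s(\bar w)$, the Lipschitz bound gives

$$\Psi(w_\infty)\ge P(w_\infty)+s(w_\infty)-s(\bar w)+\psi(s(\bar w))>\Psi(\bar w),$$

a contradiction. $\square$

## 4. EVALUATION OF THE GAP

We evaluate the loss $\gamma_1/\gamma_{1/2}$ in closed form. By Corollary 3.1, this is the factor by which outliers must be stronger for a spectral program to identify them.

### 4.1. Low Rank Background with White Noise

Let $\Sigma=\sigma^2I+s^2P_{\mathcal U}$, where $\mathcal U$ is the inlier subspace. Let $\theta>0$ be the smallest principal angle between $\mathcal U$ and the span of $D$, and put $\varrho=\sigma/\sqrt{\sigma^2+s^2}$. Then

$$\gamma_{1/2}=\frac{\sin^2\theta+\varrho\cos^2\theta}{\sigma},\qquad\gamma_1=\frac{\sqrt{\sin^2\theta+\varrho^2\cos^2\theta}}{\sigma}.$$

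Also $\Gamma\le1/\sin^2\theta$, so for fixed $\theta$ condition (a3) holds for every $s$ and every rank. As $s/\sigma\to\infty$, the two thresholds of Corollary 3.1 become

$$\frac{\sigma a_*}{\sin^2\theta}\ \ \text{(spectral programs)},\qquad\frac{\sigma a_*}{\sin\theta}\ \ \text{(all procedures)}.$$

**Table 1.** Loss of the best spectral program in this limit.

| $\theta$ | $30^\circ$ | $10^\circ$ | $5^\circ$ | $1^\circ$ |
|---|---|---|---|---|
| Amplitude ratio | 2.0 | 5.8 | 11.5 | 57.3 |
| Loss (dB) | 6.0 | 15.2 | 21.2 | 35.2 |

Small angles matter in hyper-spectral imaging, where the signatures of different materials are highly correlated [3].

### 4.2. Worst Covariance of a Given Condition Number

Let $\kappa=\operatorname{cond}(\Sigma)$. Kantorovich's inequality states that $\mathbb EZ^2\le\frac{(z_1+z_2)^2}{4z_1z_2}(\mathbb EZ)^2$ when $0<z_1\le Z\le z_2$. Apply it to the spectral distribution of $\Sigma^{-1/2}$ at $Dc$, where $c$ is a unit bottom eigenvector of $D^\top\Sigma^{-1/2}D$. This gives

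$$\frac{\gamma_1}{\gamma_{1/2}}\le\frac{\kappa^{1/4}+\kappa^{-1/4}}2.$$

The model of Section 4.1 attains equality when $\tan^2\theta=\varrho=\kappa^{-1/2}$. This is therefore the exact worst-case loss at each fixed condition number.

## 5. DISCUSSION

In the regime studied here, changing the penalties or the tuning within the spectral class cannot lower the worst-case threshold of DOP. Improvement requires leaving the class. Corollary 3.1(iii) gives two ways to do so: let the background penalty depend on the dictionary or, in fixed dimension, stop confining the outliers to its span.

The results are asymptotic and assume a Gaussian background. For $d>1$, the lower bound concerns uniformly random, and hence worst-case, outlier directions. It does not exclude a better program for one favorable direction. Whether the nuclear norm remains optimal in the class for a constant proportion of outliers, for growing $d$, or for $p$ proportional to $n$ is not settled here.
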